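# THE COMPLEXITY OF NONLINEAR COMPLEMENTARITY PROBLEMS: STRONGLY REGULAR CASE

Claude

*Autonomous unpublished manuscript*

We study complementarity problems in which the principal minors of the Jacobian are bounded below by a positive constant on the whole feasible set. Such problems are strongly regular. We prove that approximating the solution is complete for the class PromiseUEOPL, already for explicitly listed cubic polynomials on a cube, when the accuracy and the bound on the minors are written in binary. Under a cryptographic assumption this excludes polynomial-time algorithms. For smooth problems on $\mathbb R^m_+$, accessed through values and derivatives, we prove an unconditional lower bound of $2^m-1$ evaluations, with accuracy and conditioning of polynomial bit length. Linear and quadratic data are not covered.

## INTRODUCTION

A mathematical program with equilibrium constraints (MPEC) is best understood when its equilibrium constraint is strongly regular in the sense of Robinson [18]. The equilibrium is then a Lipschitz function of the parameter and can be eliminated. For nonlinear complementarity problems (NCPs), strong regularity amounts to a $P$-matrix condition on the Jacobian, and Outrata [17] used this condition to obtain verifiable optimality conditions for the MPEC. To verify them, or merely to evaluate the reduced objective, one must first compute the equilibrium. It is therefore natural to ask whether the $P$-matrix condition, imposed globally, makes this computation tractable. The relevant results fall into four groups.

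(i) Existence and uniqueness under positivity of the principal minors go back to Gale and Nikaidô [10] and Cottle [5]. These results give no polynomial bound on the work.

(ii) Efficient methods are known under additional structure. Monotone problems can be treated by the ellipsoid method [15]. Fixed points of contractions in the maximum norm, which lead to a particular class of $P$-matrix Jacobians, can be found with polynomially many evaluations [4]. Both bounds are logarithmic in the accuracy. For the linear problem with a $P$-matrix (P-LCP), the interior-point bound of [13] involves a parameter of the matrix which can be exponentially large.

(iii) Without uniqueness, intractability is well documented. Brouwer fixed points require exponentially many evaluations [11], and finding a Karush–Kuhn–Tucker point of a quadratic program is CLS-complete [7].

(iv) NP-hardness is not to be expected for P-LCP, because it would imply NP = coNP [14]. Fearnley, Gordon, Mehta and Savani [8] introduced the class UEOPL (unique end of potential line) and its promise version. They placed P-LCP in it and proved completeness of a discrete problem given by Boolean circuits. They asked whether P-LCP or another natural problem is complete.

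Our aim is to settle the question for nonlinear data. Theorem 4.1 shows that the complementarity problem on a cube, with cubic polynomial data and $P$-matrix Jacobians, is complete for PromiseUEOPL. The input consists of the coefficients, a lower bound on the minors and the accuracy, all in binary. We are not aware of an earlier complete problem for this class whose input contains no circuit. Theorem 4.2 shows that smooth NCPs with $P$-matrix Jacobians require exponentially many evaluations, for an accuracy and a conditioning of polynomial bit length. Thus the bounds of [4, 15] do not extend to this class.

The construction in Section 3 is a differentiable and invertible form of the checkpoint recursion of Bennett [2], which was used for discrete search problems in [3, 8, 12]. We also use the geometric scaling of Fisher and Fuller [9] and the degree reduction of Bass, Connell and Wright [1]. The main work is to control every principal minor at every point, including points which encode no correct computation.

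Section 1 formulates the problems. Section 2 shows that it is enough to control the leading principal minors. Section 3 constructs a map which has such minors and is difficult to invert. The main theorems are proved in Section 4.

We write $x^i$ for the components of a vector, $E$ for the unit matrix and $[d]=\{1,\dots,d\}$. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{I,J}$, and $A_{[d]}=A_{[d],[d]}$. Empty determinants equal $1$. For a vector or a matrix, $|\cdot|$ is the largest modulus of an entry, and $\|\cdot\|$ is the induced operator norm. The normal cone to a convex set $C$ is $N_C$.

## 1. PROBLEM FORMULATION AND PRELIMINARIES

Let $C$ be either $\mathbb R^m_+$ or $[-1,1]^m$, and let $F:\mathbb R^m\to\mathbb R^m$ be continuously differentiable. We consider the generalized equation

$$x\in F(y)+N_C(y) \tag{1.1}$$

and denote by $S(x)$ its solution set. For $C=\mathbb R^m_+$ and $x=0$ it is the NCP $0\le y\perp F(y)\ge0$. Our standing assumption, with constants $0<\mu\le1\le\Gamma$, is:

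**(P)** For all $y\in C$ one has $|\nabla F(y)|\le\Gamma$, and all principal minors of $\nabla F(y)$ are at least $\mu$.

We shall often use the following consequences of the Leibniz formula. For square matrices of order at most $m$ with $|A|,|B|\le a$, where $a\ge1$,

$$|\det A|\le(ma)^m,\qquad |\det(A+B)-\det A|\le(2ma)^m|B|. \tag{1.2}$$

Let $\pi_0$ be the projection onto $C$. For $\theta>0$, let $\pi_\theta$ be obtained by averaging its $i$th component over $[z^i-\theta,z^i+\theta]$. Put

$$H_\theta(z)=F(\pi_\theta(z))+z-\pi_\theta(z).$$

**Proposition 1.1.** Under (P), each $H_\theta$, $\theta\ge0$, is a bijection of $\mathbb R^m$ whose inverse is Lipschitz with modulus $K=(m\Gamma)^m/\mu$. The map $S$ is single-valued and Lipschitz, and (1.1) is strongly regular at all its solutions.

Proof. For $\theta>0$ one has $\nabla H_\theta=\nabla F(\pi_\theta)\Delta+E-\Delta$, where $\Delta$ is diagonal with entries $\delta_i\in[0,1]$. By multilinearity,

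$$\det\nabla H_\theta=\sum_{\sigma\subset[m]}\ \prod_{i\in\sigma}\delta_i\prod_{i\notin\sigma}(1-\delta_i)\,\det\nabla F(\pi_\theta)_{\sigma,\sigma}\ \ge\ \mu. \tag{1.3}$$

Cramer's rule gives $\|(\nabla H_\theta)^{-1}\|\le K$. By Hadamard's theorem [16], a $C^1$ map of $\mathbb R^m$ with uniformly bounded inverse Jacobians is a diffeomorphism. This proves the first assertion for $\theta>0$.

Since $|H_\theta-H_0|\le(m\Gamma+1)\theta$, the map $H_0$ has dense range and satisfies $|z-z'|\le K|H_0(z)-H_0(z')|$. Hence it is a bijection too, and $S=\pi_0\circ H_0^{-1}$. The same argument, applied to the linearizations of $F$, gives strong regularity. □

**Definition 1.1.** An instance of problem (CP3) consists of a polynomial map $F:\mathbb R^m\to\mathbb R^m$ of degree at most three, given by its rational coefficients, and of rationals $\mu,\varepsilon\in(0,1]$. All numbers are written in binary. It is promised that the principal minors of $\nabla F$ are at least $\mu$ on $C=[-1,1]^m$. The task is to find $y$ with $|y-S(0)|\le\varepsilon$.

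We compare it with the *sink-of-verifiable-line* problem of [3].

**Definition 1.2.** An instance of problem (SVL) consists of a string $c(0)\in\{0,1\}^\ell$ and Boolean circuits Succ and Ver, each taking an $n$-bit integer and a string of length $\ell$. Put $T=2^n-1$. It is promised that there are strings $c(1),\dots,c(T)$ such that

$$\mathrm{Succ}(t,c(t))=c(t+1)\quad(t<T),\qquad \mathrm{Ver}(t,z)=1\iff z=c(t)\quad(t\le T).$$

The task is to find $c(T)$.

The following two facts serve only to interpret our reductions.

**Theorem 1.2** ([3, 8, 12]).

(i) Problem (SVL) is complete for PromiseUEOPL under polynomial-time reductions.

(ii) If subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then (SVL) has no polynomial-time algorithm.

The problem which defines PromiseUEOPL asks for the end of a succinctly given path. The path is promised to be the only one, and an integer potential increases along it. The cited papers reduce (SVL) to this problem. For the converse, one takes for $c(t)$ the last vertex of the path whose potential does not exceed $t$.

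Within a reduction, we call a positive rational *moderate* if it is computed from the instance in polynomial time. Thus a moderate number and its reciprocal may be exponentially large.

## 2. FROM LEADING MINORS TO ALL PRINCIPAL MINORS

For a matrix $J$ of order $m$ with $J_{[d]}$ nonsingular, put

$$Z_d(J)=J_{[d]}^{-1}J_{[d],[m]\setminus[d]}.$$

If $J$ is a Jacobian, then $-Z_d(J)$ describes how the first $d$ variables respond to the others when the first $d$ components of the map are held fixed.

**Definition 2.1.** A matrix $J$ is *$(\mu,\Lambda)$-nested* if $\det J_{[d]}\ge\mu$ for $d\le m$ and $|Z_d(J)|\le\Lambda$ for $d<m$.

Let $V=(j^{\,i-1})_{i,j\in[m]}$ be the Vandermonde matrix and let $\kappa_m=(2m)^{-4m^2}$.

**Lemma 2.1.** Let $0<\mu\le1\le\Gamma$, $\eta=\mu\kappa_m/(4\Gamma^m)$ and $L=\operatorname{diag}(\eta,\eta^2,\dots,\eta^m)$. If $J$ is $(\mu,\kappa_m)$-nested and $|J|\le\Gamma$, then all principal minors of $V^{\mathrm T}LJV$ are at least $\mu\eta^{m^2}/4$.

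Proof. Let $\sigma\subset[m]$ have $d$ elements. The Cauchy–Binet formula expresses the corresponding minor as

$$\sum_{I\subset[m],\ \#I=d}\eta^{\sum_{i\in I}i}\,\det V_{I,\sigma}\,\det(JV)_{I,\sigma}. \tag{2.1}$$

Consider $I=[d]$. The number $\det V_{[d],\sigma}$ is a positive integer, and

$$(JV)_{[d],\sigma}=J_{[d]}\bigl(V_{[d],\sigma}+Z_d(J)V_{[m]\setminus[d],\sigma}\bigr).$$

The second summand in the bracket has entries of modulus at most $\kappa_m m^m$. By (1.2), the determinant of the bracket is at least $1/2$. So this term of (2.1) is at least $\mu\eta^{d(d+1)/2}/2$.

Every other term contains at least one more factor $\eta$. By (1.2), the moduli of these terms add up to at most

$$\eta^{d(d+1)/2+1}\,2^m m^{m^2}(\Gamma m^{m+1})^m\le\mu\eta^{d(d+1)/2}/4 .\qquad\square$$

The matrices $V$ and $L$ do not depend on $J$. Hence one linear change of variables and equations serves all Jacobians of a map simultaneously.

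The next lemma allows us to add a suitable diagonal matrix of arbitrary strength.

**Lemma 2.2.** Let $\Gamma\ge2$, $\rho=4(2p\Gamma)^p$ and $D=\operatorname{diag}(\rho,\dots,\rho^p)$. Let $J$ have order $p$ and let $\xi\ge0$. Suppose that either

(i) $|J|\le\Gamma$ and all leading principal minors of $J$ are at least $1/2$, or

(ii) $\xi\ge2(2p)^p(|J|+1)$.

Then $J+\xi D$ is $(1/8,\,8(p\Gamma)^p)$-nested.

Proof. Put $J'=(E+\xi D)^{-1}(J+\xi D)$. Scaling the rows does not change $Z_d$. By Cramer's rule it therefore suffices to show that $|J'|\le\Gamma$ and $\det J'_{[d]}\ge1/8$.

In case (ii) one has $|J'-E|\le\frac12(2p)^{-p}$, and (1.2) applies.

In case (i) each row of $J'$ is a convex combination of a row of $J$ and a row of $E$, so $|J'|\le\Gamma$. Further,

$$\det(J+\xi D)_{[d]}=\sum_{I\subset[d]}\det J_{[d]\setminus I,[d]\setminus I}\prod_{i\in I}\xi\rho^i .$$

Let $w_j$ be the product belonging to $I=\{d-j+1,\dots,d\}$. Its coefficient is a leading principal minor. For any other set with $j$ elements the product is at most $w_j/\rho$. Thus the determinant is at least $(\frac12-\frac14)\sum_jw_j$. The same expansion with $E$ in place of $J$ gives $\det(E+\xi D)_{[d]}\le2\sum_jw_j$. □

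Auxiliary variables will always be listed before the old ones. Let

$$J=\begin{bmatrix}A&B\\ B'&A'\end{bmatrix},\qquad U=A^{-1}B,\qquad \bar J=A'-B'U,$$

where $A$ has order $g$ and $A'$ has order $p$. Block elimination gives

$$\det J_{[g+d]}=\det A\,\det\bar J_{[d]},\qquad 
Z_{g+d}(J)=\begin{bmatrix}U_{[g],[p]\setminus[d]}-U_{[g],[d]}Z_d(\bar J)\\ Z_d(\bar J)\end{bmatrix}. \tag{2.2}$$

If $J$ is a Jacobian, then $\bar J$ is the Jacobian of the last $p$ components along a level set of the first $g$ components.

**Proposition 2.3.** Suppose that we are given a polynomial map $\Psi:\mathbb R^{m_0}\to\mathbb R^{m_0}$ of degree at most seven with rational coefficients, and rationals $\Lambda,B\ge1$. Assume that $\nabla\Psi$ is $(1/8,\Lambda)$-nested everywhere and that $\Psi$ has a zero $v^*$ with $|v^*|\le B$.

Then one can compute in polynomial time a polynomial map $F$ of degree at most three, a number $\mu\in(0,1]$ and a matrix $X$ such that:

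(i) the principal minors of $\nabla F$ are at least $\mu$ on $[-1,1]^m$;

(ii) $F$ has a zero $y^*$ with $|y^*|\le1/2$ and $Xy^*=v^*$.

Proof. Let $M$ be the number of terms of $\Psi$. Put $\bar m=m_0+114M$ and $\kappa=\kappa_{\bar m}$. Call a map *flat* if its Jacobian is $(1/8,\kappa)$-nested on the cube $\{|v|\le1\}$ and it has a zero of norm at most $\kappa$.

First we rescale the variables by

$$R=\operatorname{diag}(R_1,\dots,R_{m_0}),\qquad R_i=B(\Lambda/\kappa)^{m_0+1-i}. \tag{2.3}$$

This does not decrease the leading minors. It multiplies each entry of $Z_d$ by a factor $R_j/R_i\le\kappa/\Lambda$, where $i\le d<j$. Hence $v\mapsto\Psi(Rv)$ is flat.

Next we lower the degree as in [1]. Consider a flat map of degree at most $k$ in $p$ variables. Write each term of degree at least four as a product $P_1P_2$ of two terms of degree at most $\lceil k/2\rceil$. For this term introduce new variables $a_1,a_2$ and new components

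$$\lambda a_1+P_1,\qquad \lambda a_2+P_2 .$$

Replace the term itself by

$$P_1P_2-(\lambda a_1+P_1)(\lambda a_2+P_2)=-\lambda^2a_1a_2-\lambda a_1P_2-\lambda a_2P_1 .$$

Here $\lambda\ge1$ is a moderate number, at least $(1+p)/\kappa$ times a bound on the cube for all the factors $P_i$ and their partial derivatives.

Along a level set of the new components, the old components have changed only by constants. Thus in (2.2) the matrix $\bar J$ is the old Jacobian, $A=\lambda E$, and $|U|\le\kappa/(1+p)$. For $d\le g$, the entries of $Z_d$ are zeros or entries of $U$. The old zero extends by $a_i=-P_i/\lambda$. Hence the new map is flat.

Its degree is at most $\max\{3,\lceil k/2\rceil+1\}$, so three rounds reduce the degree from $7$ to $5$, $4$ and $3$. Each round adds at most two variables per term and multiplies the number of terms by at most seven. We obtain a flat cubic map $\Psi'$ in $m\le\bar m$ variables. In particular, $\kappa\le\kappa_m$.

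Finally, compute a bound $\Gamma\ge1$ for $|\nabla\Psi'|$ on the cube. Take $L$ from Lemma 2.1 for the constants $1/8$ and $\Gamma$, and put

$$F(y)=V^{\mathrm T}L\,\Psi'(m^{-m}Vy). \tag{2.4}$$

Since $\|V\|\le m^m$, the argument of $\Psi'$ stays in the cube when $y$ does. Lemma 2.1 yields (i) with $\mu=(\eta/m)^{m^2}/32$.

Cramer's rule gives $\|m^mV^{-1}\|\le m^{m^2+m+1}\le1/(2\kappa)$. So the zero of $\Psi'$ corresponds to a point $y^*$ with $|y^*|\le1/2$. The old variables are linear functions of $y$, which defines $X$. □

## 3. A MAP WHICH IS DIFFICULT TO INVERT

Let $s:\mathbb R\to[0,1]$ be a $C^1$ function with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $|s'|\le2$. Put

$$\chi(a)=s(2a-2)-s(2a-5),\qquad \omega(a)=\frac{40a^2}{1+a^2},\qquad \Omega(v)=\sum_i\omega(v^i).$$

The function $\chi$ has values in $[0,1]$, vanishes outside $(1,3)$ and equals $1$ on $[3/2,5/2]$. Moreover, $\omega(a)\le4$ if and only if $|a|\le1/3$.

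Let $T=2^n-1$ and let $c(0),\dots,c(T)\in\mathbb R^\ell$ be any vectors with $|c(t)|\le Q$. We define a map $\Phi=(\Phi_1,\dots,\Phi_n)$ of the variable $r=(r_1,\dots,r_n)\in\mathbb R^p$, where $r_k\in\mathbb R^\ell$ and $p=n\ell$.

For $k=n,\dots,1$, put

$$t_k=2^{k-1}+\sum_{j>k}\beta_j2^{j-1},\qquad d_k=\Omega(r_k-c(t_k)),\qquad 
\beta_k=\begin{cases}1&\text{if }d_k<2,\\0&\text{otherwise.}\end{cases} \tag{3.1}$$

Then, for $k=1,\dots,n$, put

$$a_k=\sum_{j<k}\Omega(\Phi_j)+\sum_{j>k}\chi(d_j),\qquad 
\alpha_k=s\bigl((n+2)(1-a_k)-k\bigr),\qquad 
\Phi_k=r_k-\alpha_kc(t_k). \tag{3.2}$$

The block $r_k$ is meant to store the checkpoint $c(t_k)$, and $\beta_k$ records whether it does. The time reached is $\tau=\sum_k\beta_k2^{k-1}$. The factor $\alpha_k$ switches the checkpoint off when it cannot be recovered from $r$.

**Lemma 3.1.**

(i) The map $\Phi$ is as smooth as $s$. All leading principal minors of $\nabla\Phi$ equal $1$, and $\|\nabla\Phi\|\le(1+320p(n+2)Q)^n$.

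(ii) If $\alpha_k\ne0$ and $d_k\ge3$, then $d_j<1$ for all $j<k$, $\chi(d_j)<1$ for all $j$, and $t_k=\tau+1$.

(iii) The point $r_k=c(2^n-2^{k-1})$, $k\in[n]$, is a zero of $\Phi$. If $\Omega(\Phi(r))\le1/(n+2)$, then $|r_1-c(T)|<1/10$.

Proof. (i) Fix $r$. Let $k_0$ be the largest index with $d_{k_0}=2$, and $k_0=0$ if there is none. By downward induction, $t_k$ is constant near $r$ for $k\ge k_0$. If $k<k_0$, then $\chi(d_{k_0})=1$ near $r$, and so $\alpha_k=0$ there. Thus near $r$ we have, for every $k$,

$$\Phi_k=r_k-h_k(\Phi_1,\dots,\Phi_{k-1},r_{k+1},\dots,r_n),$$

where $h_k$ is as smooth as $s$. Since $|\omega'|\le40$ and $|\chi'|\le4$, its partial derivatives are bounded by $320(n+2)Q$.

Differentiation gives

$$\nabla\Phi=(E+A_-)^{-1}(E-A_+),$$

with $A_-$ strictly block lower triangular and $A_+$ strictly block upper triangular. This is a triangular factorization with unit diagonals, so the leading minors equal $1$. The norm bound follows from $A_-^n=0$.

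(ii) From $\alpha_k\neq0$ we get $a_k<1-k/(n+2)$. In particular, $\chi(d_j)<1$ for $j>k$. Also $\chi(d_k)=0$.

Let $j<k$ and suppose that $\chi(d_i)=0$ for $j<i\le k$. Then $a_j\le a_k<1-(j+1)/(n+2)$, whence $\alpha_j=1$. Therefore $d_j=\Omega(\Phi_j)<1$ and $\chi(d_j)=0$. By downward induction this holds for all $j<k$. Thus $\beta_k=0$ and $\beta_{k-1}=\dots=\beta_1=1$, which means $\tau=t_k-1$.

(iii) At the indicated point all $d_k$ vanish, and (3.2) gives successively $\Phi_1=0,\dots,\Phi_n=0$.

If $\Omega(\Phi(r))\le1/(n+2)$, downward induction gives $a_k\le1/(n+2)$, $\alpha_k=1$ and $d_k=\Omega(\Phi_k)\le1/3$ for all $k$. Hence $t_1=T$, and $d_1\le1/3$ implies the assertion. □

For the rest of this section, let the $c(t)$ come from an instance of (SVL), and let

$$s(a)=2a_+^2-4(a-\tfrac12)_+^2+2(a-1)_+^2,\qquad a_+=\max\{a,0\}.$$

We consider circuits with the real input $r$ and gates of the following types, where $u',u''$ are earlier gates:

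(G1) $u=q(u',u'')$, with a rational polynomial $q$ of degree at most two, possibly constant;

(G2) $u=1/(1+(r_k^i-u')^2)$;

(G3) $u=s(u')$.

**Lemma 3.2.** One can construct in polynomial time such a circuit which computes $W(r)=r-\Phi(r)$. Its gate values are bounded on $\mathbb R^p$ by a moderate number.

Proof. Extend Succ and Ver to arguments in $[0,1]$ by replacing negation with $1-u$ and conjunction with $uu'$. Compute

$$b_k^i=s\Bigl(\tfrac12+\tfrac1{16}\bigl(\omega(r_k^i)-\omega(r_k^i-1)\bigr)\Bigr).$$

Since $\omega(2/3)>12$, the number $b_k^i$ equals $0$ or $1$ whenever $r_k^i$ is within $1/3$ of that value.

For $k=n,\dots,1$, let $\hat t_k$ be the list of digits $(\hat\beta_n,\dots,\hat\beta_{k+1},1,0,\dots,0)$, and compute

$$\hat d_k=4\bigl(1-\mathrm{Ver}(\hat t_k,b_k)\bigr)+\sum_i\bigl((1-b_k^i)\omega(r_k^i)+b_k^i\omega(r_k^i-1)\bigr),\qquad 
\hat\beta_k=s(\tfrac52-\hat d_k).$$

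Suppose that $\hat t_k$ consists of the binary digits of $t_k$. If $d_k<4$, then $b_k=c(t_k)$ and $\hat d_k=d_k$. If $\hat d_k<4$, then each $r_k^i$ is within $1/3$ of $0$ or $1$. In that case $b_k$ is binary and is accepted by Ver, so again $b_k=c(t_k)$ and $\hat d_k=d_k$. Thus

$$\min\{\hat d_k,4\}=\min\{d_k,4\},\qquad b_k=c(t_k)\ \text{ if }d_k<4. \tag{3.3}$$

If moreover $\chi(d_k)<1$, then $\hat\beta_k=\beta_k$. Let $k_1$ be the largest index with $\chi(d_{k_1})=1$, or $0$ if there is none. It follows that (3.3) holds for all $k\ge k_1$.

Next compute

$$z_n=c(0),\qquad z_{k-1}=\hat\beta_kb_k+(1-\hat\beta_k)z_k,\qquad z^+=\mathrm{Succ}\bigl((\hat\beta_n,\dots,\hat\beta_1),z_0\bigr).$$

If $k_1=0$ and $\tau<T$, then $z_0=c(\tau)$ and $z^+=c(\tau+1)$.

Finally, for $k=1,\dots,n$, compute $\hat\alpha_k$ as in (3.2), using $\hat d_j$ for $d_j$ and $r_j-\hat W_j$ for $\Phi_j$. Put

$$\lambda_k=s(\hat d_k-3),\qquad \hat W_k=\hat\alpha_k\bigl((1-\lambda_k)b_k+\lambda_kz^+\bigr).$$

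We show by induction that $\hat W_k=\alpha_kc(t_k)$. For $k<k_1$ both sides vanish. For $k\ge k_1$ one has $\hat\alpha_k=\alpha_k$, and we may assume that this number is nonzero. If $\lambda_k<1$, then $b_k=c(t_k)$ by (3.3). If $\lambda_k>0$, then $d_k>3$, and Lemma 3.1 (ii) gives $k_1=0$ and $z^+=c(t_k)$. This proves the identity.

All quantities used are sums and products of a polynomial number of bounded values, the long products having factors in $[0,1]$. Hence the gate values are moderately bounded. □

Introducing one variable per gate is not enough to remove the circuit, since the minors must be positive also where the gate equations are violated. We deal with this by means of Lemma 2.2.

**Proposition 3.3.** From an instance of (SVL) one can compute in polynomial time data $\Psi,\Lambda,B$ satisfying the assumptions of Proposition 2.3. The variables of $\Psi$ include $r$, and the zero $v^*$ satisfies $|r_1^*-c(T)|<1/10$.

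Proof. By Lemma 3.1 and (1.2), there are moderate numbers $\Gamma\ge2$ and $\varepsilon_0\le1$ with the following property. If a map $w$ satisfies

$$|w-W|\le\varepsilon_0,\qquad|\nabla w-\nabla W|\le\varepsilon_0\quad\text{on }\mathbb R^p, \tag{3.4}$$

then $E-\nabla w$ satisfies condition (i) of Lemma 2.2, and every fixed point of $w$ has $|r_1-c(T)|<1/10$. Take $D$ from Lemma 2.2.

We shall use twice the following error estimate. Consider a circuit with $g$ gates, each with at most two arguments. Suppose that, within distance $1$ of the arguments which occur, the partial derivatives of the gate functions are bounded by $b\ge1$ and are $b$-Lipschitz. Change each gate function and its partial derivatives there by at most $\theta$. Then the gate values and their gradients with respect to $r$ change by at most

$$\theta(8b^2)^g, \tag{3.5}$$

provided this number is at most $1$.

Indeed, the gradient of the $j$th gate is bounded by $(2b)^j$, and the error in its value by $\theta(3b)^j$. The largest gradient error $\epsilon_j$ among the first $j$ gates therefore satisfies $\epsilon_j\le4b\epsilon_{j-1}+4b\theta(6b^2)^{j-1}$. Induction gives (3.5).

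*Step 1: removal of the gates* (G3). Let $\psi(a)=(3a-a^3)/2$, and let $\psi_k$ be its $k$th iterate. It is odd, and it is an increasing concave map of $[0,1]$ onto itself. For $0<a<1$,

$$\frac{\psi(a)}{1-\psi(a)}=\frac a{1-a}\cdot\frac{3-a^2}{2-a-a^2}\ge\frac32\cdot\frac a{1-a}.$$

Hence $a(1-\psi_k(a))\le(2/3)^k$. By concavity,

$$a^2\psi_k'(a)\le2a(1-\psi_k(a/2))\le4(2/3)^k.$$

So on $[-1,1]$ the polynomial $a^2(1+\psi_k(a))/2$ approximates $a_+^2$, together with the first derivative, within $3(2/3)^k$. It is computed by $O(k)$ gates (G1) with bounded values.

After rescaling, this approximates $s$ on any interval of moderate length. By (3.5), a polynomially large $k$ yields a circuit with gates (G1), (G2) only, whose output satisfies (3.4) with $\varepsilon_0/2$. Let $g$ be its size. Let $b\ge1$ be a moderate bound for its gate values and coefficients.

*Step 2: the gate equations.* For $\delta\in(0,1]$, assign to each gate a variable $u$ and a cubic polynomial:

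$$\begin{aligned}
&u\bigl(1+\delta(u^2+u'^2+u''^2)\bigr)-q(u',u'')&&\text{for (G1)},\\
&u\bigl(1+\delta u^2+a^2\bigr)-1,\quad a=r_k^i-u',&&\text{for (G2)}.
\end{aligned} \tag{3.6}$$

Absent arguments are omitted. We list the gates in reverse order of computation and denote the vector of these polynomials by $G(u,r)$.

The matrix $\nabla_uG$ is upper triangular with diagonal entries at least $1$. Thus for every $e$ and $r$ the equation $G(u,r)=e$ has a unique solution $u(r,e)$, which is smooth.

Every entry of a row of $\nabla G$ is at most $\Lambda_0=10b/\delta$ times the diagonal entry in modulus, on the whole space. This follows from

$$2|uu'|\le u^2+u'^2,\qquad 2|ua|\le u^2+a^2,\qquad|\nabla q|\le4b(1+u'^2+u''^2).$$

By back substitution, the matrices $Z_d$ formed from the first $d\le g$ rows of $\nabla G$ have entries bounded by $\Lambda_1=(1+\Lambda_0)^g$. In particular,

$$|\nabla_ru(r,e)|\le\Lambda_1\qquad\text{for all }r,e. \tag{3.7}$$

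Now let $|e|\le\delta$. Equating a polynomial (3.6) to a component $e^j$ defines a perturbed gate function.

For (G1) one has $|u|\le|q|+1$. So on bounded arguments this function and its derivatives differ from those of $q$ by at most $\delta$ times a polynomial in $b$.

For (G2) one has $|u|\le2$ and

$$u=\frac{1+e^j}{1+\delta u^2+a^2},\qquad\frac{du}{da}=\frac{-2au}{1+3\delta u^2+a^2}.$$

Both errors are thus $O(\delta)$, uniformly in $a\in\mathbb R$.

Denote by $u_{\rm out}$ the variables of the output gates. By (3.5) we can fix a moderate $\delta$ such that, whenever $|e|\le\delta$, the map $u_{\rm out}(\cdot,e)$ satisfies (3.4) and $|u(\cdot,e)|\le b+1$.

*Step 3: the map $\Psi$.* Put $\nu=2(2p)^p(\Lambda_1+2)/\delta^2$ and

$$\Psi(u,r)=\Bigl(G(u,r),\ \ r-u_{\rm out}+\nu\sum_{j=1}^gG^j(u,r)^2\,Dr\Bigr).$$

Its degree is at most seven. At a point with $G(u,r)=e$, the Schur complement in (2.2) is

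$$\bar J=E-\nabla_ru_{\rm out}(r,e)+\xi D,\qquad\xi=\nu\sum_j(e^j)^2,$$

because $\xi$ is constant along the level sets of $G$.

If $|e|\le\delta$, then case (i) of Lemma 2.2 applies. If $|e|>\delta$, then case (ii) applies by (3.7). Hence $\bar J$ is always $(1/8,\Lambda_2)$-nested, where $\Lambda_2=8(p\Gamma)^p$. By Step 2 and (2.2), the matrix $\nabla\Psi$ is $(1/8,\Lambda)$-nested everywhere, with $\Lambda=\Lambda_1(1+p\Lambda_2)$.

The bounded continuous map $u_{\rm out}(\cdot,0)$ has a fixed point $r^*$ by Brouwer's theorem. Then $v^*=(u(r^*,0),r^*)$ is a zero of $\Psi$ of norm at most $B=b+1$. The choice of $\varepsilon_0$ gives $|r_1^*-c(T)|<1/10$. □

## 4. COMPLEXITY OF THE EQUILIBRIUM MAP

**Theorem 4.1.** The promise problems (CP3) and (SVL) are equivalent under polynomial-time reductions. Consequently, (CP3) is complete for PromiseUEOPL.

Proof. Given an instance of (SVL), apply Propositions 3.3 and 2.3. We obtain a cubic map $F$ and a number $\mu$ satisfying the promise of (CP3). The zero $y^*$ lies in the cube, so $S(0)=y^*$ by Proposition 1.1. Put $\varepsilon=1/(4(1+\|X\|))$. If $|y-y^*|\le\varepsilon$, then the block $r_1$ of $Xy$ is within $1/4+1/10$ of $c(T)$. Rounding gives $c(T)$.

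Conversely, let an instance of (CP3) be given. Compute a bound $\Gamma$ as in (P) and the number $K$ of Proposition 1.1. Put $\theta=\varepsilon/(K(m\Gamma+2))$ and $H=H_\theta$. This map is piecewise polynomial with rational data, and $\nabla H$ is Lipschitz with a moderate modulus.

Let $\tilde H$ be the piecewise affine interpolant of $H$ on the standard (Kuhn) triangulation of the grid $h\mathbb Z^m$. It can be evaluated exactly in polynomial time. On each simplex, the columns of its Jacobian are difference quotients of $H$ in the coordinate directions. We can therefore fix a moderate $h$ such that $|\tilde H-H|\le\theta$ and

$$\|\nabla\tilde H-\nabla H(z)\|\le\frac1{2K} \tag{4.1}$$

on every simplex within distance $h$ of $z$, for every $z$. The map $(\tilde H-H)\circ H^{-1}$ is then a contraction with factor $1/2$. So $\tilde H$ is a bijection with a $2K$-Lipschitz inverse.

Choose a moderate $T=2^n-1\ge4K|\tilde H(0)|/h$ and define $z(t)$ by

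$$\tilde H(z(t))=(1-t/T)\tilde H(0),\qquad t=0,\dots,T. \tag{4.2}$$

Then $z(0)=0$, $|z(t)|\le2K|\tilde H(0)|$ and $|z(t+1)-z(t)|\le h/2$. Each $z(t)$ solves a nonsingular linear system of polynomial bit length. Hence its components are fractions whose numerators and denominators have a common moderate bound $Q$. Let $c(t)$ be the list of these fractions in lowest terms, in a fixed format.

The circuit Ver checks the format and equation (4.2). The circuit Succ starts at $z(t)$ and iterates

$$z\mapsto z-\nabla H(z(t))^{-1}\bigl(\tilde H(z)-(1-\tfrac{t+1}T)\tilde H(0)\bigr).$$

By (4.1), this is a contraction with factor $1/2$ on the ball of radius $h/2$ about $z(t+1)$. Each step applies an affine map of polynomial bit length. After polynomially many steps the error is below $1/(2Q^2)$, and continued fractions recover $z(t+1)$ exactly. We have constructed an instance of (SVL).

Finally, $|H_0(z(T))|\le(m\Gamma+2)\theta$. Proposition 1.1 gives $|\pi_0(z(T))-S(0)|\le\varepsilon$. □

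**Corollary 4.1.1.** Under the assumption of Theorem 1.2 (ii), problem (CP3) has no polynomial-time algorithm.

**Remark.** The hardness carries over to $C=\mathbb R^m_+$ with piecewise polynomial $C^1$ data. For the map $F$ constructed above, take $H_{1/4}$ associated with the cube. It coincides with $F$ near $y^*$. Applying (1.3) to principal submatrices shows that all principal minors of $\nabla H_{1/4}$ are at least $\mu$ on $\mathbb R^m$. With $\mathbf 1=(1,\dots,1)$, the NCP given by $y\mapsto H_{1/4}(y-\mathbf 1)$ thus satisfies (P) and has the solution $y^*+\mathbf 1$.

We turn to the unconditional bound. An *evaluation* at $y\in\mathbb R^m$ returns $F(y)$ together with the derivatives of $F$ of all orders at $y$. Computation between evaluations is unrestricted.

**Theorem 4.2.** There is an absolute constant $\gamma$ such that, for every $m$ and $\Gamma=2^{\gamma m^7}$, there exists a finite family of $C^\infty$ maps $F:\mathbb R^m\to\mathbb R^m$ with the following properties.

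(i) Each $F$ satisfies the bounds in (P) on all of $\mathbb R^m$, with this $\Gamma$ and $\mu=1/\Gamma$. The solution of its NCP lies in $[1/2,3/2]^m$.

(ii) Every randomized algorithm which makes fewer than $2^m-1$ evaluations has, on some member of the family, probability at most $1/4$ of returning a point within $1/\Gamma$ of the solution.

Proof. Use (3.1), (3.2) with $n=m$, $\ell=1$ and a $C^\infty$ function $s$. Let $Q=4mT$ and $c(0)=0$. Choose $c(1),\dots,c(T)$ independently and uniformly from $\{1,\dots,Q\}$.

By Lemma 3.1 and Cramer's rule, $|\nabla\Phi|\le2^{O(m^2)}$ and $\nabla\Phi$ is $(1,\Lambda)$-nested with $\Lambda=2^{O(m^3)}$. Take $R$ from (2.3), with $m_0=m$, $B=Q$ and $\kappa=\kappa_m$. Then $\nabla\Phi\,R$ is $(1,\kappa_m)$-nested everywhere and has entries bounded by $2^{O(m^4)}$. With the corresponding $L$ of Lemma 2.1, put

$$F(y)=V^{\mathrm T}L\,\Phi\bigl(m^{-m}RV(y-\mathbf 1)\bigr).$$

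Here $\eta=2^{-O(m^5)}$, so the principal minors are at least $2^{-O(m^7)}$. As in Proposition 2.3, the zero of $F$ is within $1/2$ of $\mathbf 1$. This proves (i).

The matrices $L,R,V$ depend only on $m$. Hence an evaluation of $F$ amounts to an evaluation of $\Phi$ at one point $r$. For large $\gamma$, a point within $1/\Gamma$ of the solution determines $c(T)$ by rounding.

Fix $r$ and let $z_k$ be an integer nearest to $r_k$. For $k=m,\dots,1$, *test* whether $c(t_k)=z_k$. A positive test reveals $c(t_k)$. After a negative test we know that $d_k\ge\omega(1/2)=8$. So the tests determine all $\beta_k$, all $t_k$ and $\tau$. Moreover, either $\tau=0$ or a test with $t_k=\tau$ was positive.

We claim that these tests, together with $c(\tau+1)$ if $\tau<T$, determine $\Phi$ near $r$. Let $k_0$ be as in the proof of Lemma 3.1 (i). For $k<k_0$ we have $\Phi_k=r_k$ near $r$. For $k\ge k_0$, the time $t_k$ is constant near $r$ and $\chi(d_k)$ is a known function there. Proceeding upwards in (3.2), we lack only $c(t_k)$ in the case where its test was negative and $\alpha_k$ does not vanish identically near $r$.

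In that case Lemma 3.1 (ii) applies at points arbitrarily close to $r$. It forces $k_0=0$, so that $\tau$ is constant near $r$, and it gives $t_k=\tau+1$. This proves the claim.

Now fix the random choices of the algorithm. Consider a modified run in which, during the $j$th evaluation, every test with $t_k\ge j$ is declared negative. The answer is formed as above, with $c(\tau+1)$ used after negative tests.

In this run $\tau<j$ at the $j$th evaluation. By induction, the $j$th answer depends only on $c(1),\dots,c(j)$, and the pairs $(t_k,z_k)$ tested in it depend only on $c(1),\dots,c(j-1)$. Each declaration is therefore wrong with probability at most $1/Q$. If none is wrong, the modified run agrees with the true one.

After at most $T-1$ evaluations, the output of the modified run is independent of $c(T)$. The true run thus succeeds with probability at most

$$\frac{m(T-1)+1}{Q}\le\frac14 .$$

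Averaging over the random choices of the algorithm gives (ii). □

We finish with the consequence for MPECs.

**Example 4.1.** Let $F$ be one of the cubic maps constructed in Theorem 4.1, and consider

$$\begin{array}{ll}\text{minimize}&x\\ \text{subject to}&0\in F(y)-xF(0)+N_{[-1,1]^m}(y),\\ &x\in[0,1].\end{array}$$

There is one design variable, the constraint is strongly regular at every feasible point, and the feasible pair $(1,0)$ is known. The reduced objective is $x$, so the only pair satisfying the first-order optimality condition is $(0,S(0))$. Approximating this pair to an accuracy given in binary is nevertheless hard for PromiseUEOPL.

## 5. CONCLUSION

Even when it holds globally, the $P$-matrix condition does not bring the algorithmic advantages of monotonicity. For smooth data this is true unconditionally in the evaluation model. For cubic data on a cube, the problem is as hard as any problem in PromiseUEOPL.

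Our instances are exponentially ill-conditioned. The results therefore concern algorithms whose work is polynomial in the logarithms of the conditioning and the accuracy. They do not conflict with the fast local convergence of Newton-type methods under strong regularity [6].

We have treated only the promise problem, and the degrees one and two remain open. In particular, we do not prove hardness of P-LCP. Theorem 4.2 does show that a polynomial method for P-LCP cannot be a special case of one which uses only local evaluations and assumption (P).
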